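# Reversing the Centroid Classifier by Cross-Validation: A Worst-Case Error of 1/e and a Remedy

Claude

*Autonomous unpublished manuscript*

**Abstract.** A classifier that anti-learns becomes useful once its scores are reversed, and Kowalczyk proposed to let an internal cross-validation decide on the reversal. We determine how far this decision can be trusted for the centroid classifier, allowing arbitrary kernels and class distributions. With exactly $m$ training examples per class, the leave-pair-out estimate of the area under the ROC curve has worst-case mean absolute error $1/e+O(m^{-1/3})$. On linearly separable data chosen for the given $m$, the leave-one-out reverser turns an area of about 0.736 into about 0.264, with probability tending to one.

We also give a remedy: overwrite each held-out example with a copy of another example of its class. If both classes have at least $m$ examples, the resulting reverser loses more than $\varepsilon$ against the better of the two signs with probability $O(\varepsilon^{-3/2}m^{-1/2})$, uniformly over kernels and distributions. Its expected loss is $O(m^{-1/3})$. Both orders are exact for this reverser, for large $m$ and small $\varepsilon$.

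## 1 Introduction

On some datasets, standard learning algorithms rank unseen cases systematically worse than chance. Kowalczyk [1] exhibited this *anti-learning* on cancer microarrays and on the outcomes of 0-sum games. He proposed a *reverser*, which estimates the area under the ROC curve (AROC) by cross-validation and negates the classifier if the estimate is below $1/2$.

Corollary 1 of [1] guarantees success when examples of different modes satisfy a strict similarity inequality. Its confidence rests on no mode being drawn twice. A reverser, however, is meant for data about which nothing is known in advance, including ordinary learnable data. We ask whether the guarantee extends to all distributions, and we answer for the centroid, the basic classifier of [1].

For ordinary cross-validation with fixed, equal class sizes, it does not extend. Deleting one example per class can change the expected AROC by $1/e+o(1)$, and never by more (Sections 2.3 and 3.1). This is enough to make the reverser negate a good classifier almost every time. Larger folds, up to half of the sample, do not help.

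The guarantee does extend if the held-out examples are overwritten with duplicates (Section 2.2). No assumption on the kernel or the data is then needed, and the class sizes may differ. For this reverser we determine the worst-case trade-off between loss and confidence up to absolute constants (Section 3.2). All our worst-case distributions depend on the sample size.

**Links to related research.** The geometry behind anti-learning was analysed in [2]. Distribution-free bounds for leave-one-out estimates go back to Rogers and Wagner [3]. The closest result is due to Devroye and Wagner [4]; see also [5, Ch. 24]. For a class of kernel rules trained on $n$ examples they bound the mean squared error by $O(n^{-1/2})$, with a constant depending on the kernel, and they show that this order is attained. Their bound gives a tail of order $\varepsilon^{-2}n^{-1/2}$ and a mean absolute error of order $n^{-1/4}$.

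Corollary 3 improves these to the exact orders $\varepsilon^{-3/2}n^{-1/2}$ and $n^{-1/3}$ for $\{0,1\}$-valued kernels. It also shows that for unrestricted real kernels no vanishing bound holds with deletion, whereas the improved bounds hold with duplication.

Failures of leave-one-out for specially designed algorithms are known [6], as is the distinction between stability under deletion and under replacement [7]. Pooling the scores of different folds is known to bias AROC [8], which motivates leave-pair-out estimation [9]. Our example defeats that estimate too. The probabilistic tools that we borrow are credited in Section 2.1.

## 2 Reversers for the Centroid

**Dataset.** The training set $S$ consists of independent positive examples $p_1,\dots,p_a$ with law $P$ and negative examples $q_1,\dots,q_b$ with law $Q$, in a measurable space $X$. We put $m=\min(a,b)\ge2$. An i.i.d. labelled sample has this form once we condition on its labels. The letters $C,c_0$ and all implied constants denote positive absolute constants.

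**Centroid.** As in [1], the kernel $k:X\times X\to\mathbb R$ need not be symmetric or positive definite. We only require it to be measurable. The centroid is

$$f_S(x)=\frac1a\sum_{i=1}^a k(p_i,x)-\frac1b\sum_{j=1}^b k(q_j,x).$$

The version in [1] also has a positive scale factor and a bias, which do not affect its AROC.

**Performance metrics.** Let $H(t)$ equal $1$, $1/2$ or $0$ according as $t$ is positive, zero or negative. For an independent test pair $z=(p,q)$ with law $P\times Q$, put

$$g(z,S)=H\big(f_S(p)-f_S(q)\big),\qquad A=\mathbb E[g(z,S)\mid S].$$

Thus $A$ is the AROC of $f_S$, and $1-A$ is that of $-f_S$.

**Cross-validation learners.** The reverser based on an estimate $\hat A$ outputs $-f_S$ if $\hat A<1/2$, and $f_S$ otherwise. Its *loss* is $\max(A,1-A)$ minus the AROC of its output. A wrong decision requires $|\hat A-A|\ge|A-1/2|$, so

$$\text{loss}\le 2|\hat A-A|. \tag{1}$$

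The usual leave-pair-out estimate is

$$A_{\rm del}=\frac1{ab}\sum_{i,j}g\big((p_i,q_j),S^{\setminus ij}\big),$$

where $S^{\setminus ij}$ is $S$ with $p_i$ and $q_j$ deleted. We propose the following modification.

**Algorithm 1 (duplicating reverser). Given:** a training set $S$ and a kernel $k$.

1. For each $i,j$, form $S^{ij}$ from $S$ by overwriting $p_i$ with $p_{i+1}$ and $q_j$ with $q_{j+1}$. Indices are cyclic within each class.
2. Compute $d_{ij}=g((p_i,q_j),S^{ij})$ and $A_{\rm dup}=(ab)^{-1}\sum_{i,j}d_{ij}$.

**Output classifier:** $-f_S$ if $A_{\rm dup}<1/2$, and $f_S$ otherwise.

Once the kernel matrix and the training scores are known, each $d_{ij}$ takes a constant number of operations.

### 2.1 Sign Changes of Independent Sums

For a fixed test pair, $f_S(p)-f_S(q)$ is a sum of independent terms. We bound how often its sign changes under resampling, duplication and deletion.

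We use Erdős's form of the Littlewood–Offord inequality [10]. Suppose that at least $r$ of the real numbers $v_t$ satisfy $|v_t|\ge v>0$, and let $\sigma_t$ be independent fair signs. Then every interval $I$ of length less than $2v$ satisfies

$$\Pr\Big[\sum_t\sigma_tv_t\in I\Big]\le 2^{-r}\binom r{\lfloor r/2\rfloor}\le(r+1)^{-1/2}. \tag{2}$$

We also use the following consequence of Jensen's inequality. If $N$ is binomial with $s$ trials and success probability $\theta>0$, then

$$\mathbb E(N+1)^{-1/2}\le\big(\mathbb E(N+1)^{-1}\big)^{1/2}\le\big((s+1)\theta\big)^{-1/2}. \tag{3}$$

The first lemma is Peres's noise stability theorem [11], in the form for product distributions due to Blais, O'Donnell and Wimmer [12]. We recall its short proof.

**Lemma 1 (resampling).** *Let $T$ be a finite sum of independent real variables, and let $\delta=1/r$ for a positive integer $r$. Obtain $T'$ by resampling each term independently with probability $\delta$. Then $\mathbb E|H(T)-H(T')|\le\sqrt\delta$.*

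*Proof.* Draw two independent copies of every term, and assign the terms independently and uniformly to $r$ blocks. Let a fair sign $\sigma_t$ select which copies are used in block $t$. Write $F(\sigma)$ for $H$ of the resulting sum. For any fixed $t$, the sums before and after flipping $\sigma_t$ have the joint law of $(T,T')$.

Condition on the copies and the blocks. Then $F$ is monotone in each sign, so flipping $\sigma_t$ changes it by $2|\mathbb E F\sigma_t|$ in mean absolute value. Bessel's inequality gives $\sum_t(\mathbb EF\sigma_t)^2\le\operatorname{Var}F\le1/4$. By Cauchy–Schwarz, the average change over $t$ is at most $r^{-1/2}$. □

**Lemma 2 (duplication).** *Let $\xi_1,\dots,\xi_a$ be i.i.d., with $a\ge2$, and let $\Theta$ be independent of them. Put $W=\Theta+\xi_2+\dots+\xi_a$. Then*

$$\Pr[H(W+\xi_1)\ne H(W+\xi_2)]\le4\lfloor a/2\rfloor^{-1/2}.$$

*Proof.* Put $s=\lfloor a/2\rfloor$ and $\Delta_t=|\xi_{2t-1}-\xi_{2t}|$ for $t\le s$. Condition on $\Theta$, $\xi_1$, $\xi_2$, the other pairs as unordered pairs, and the unpaired term if there is one. Then $W$ is a constant plus $\sum_{t\ge2}\sigma_t\Delta_t/2$, with independent fair signs.

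A change requires $\Delta_1>0$ and confines $W$ to a closed interval of length $\Delta_1$. Split this interval in two and apply (2). The conditional probability is at most $2R^{-1/2}$, where $R=\#\{t\le s:\Delta_t\ge\Delta_1\}$.

Rank the $\Delta_t$ in decreasing order, breaking ties at random. The rank of $\Delta_1$ is uniform on $\{1,\dots,s\}$ and is at most $R$. Hence $\mathbb ER^{-1/2}\le2s^{-1/2}$. □

Deletion behaves differently. A fixed random walk crosses a given level at step $m$ with probability $O(m^{-1/2})$ [13], but this bound is not uniform over step distributions. The uniform bound follows. The last part of its proof is an antichain argument of the kind used for Poisson-type anti-concentration in [14].

**Lemma 3 (deletion).** *Let $\xi_1,\dots,\xi_m$ be i.i.d. and put $T=\xi_1+\dots+\xi_{m-1}$. Then*

$$\Pr[H(T)\ne H(T+\xi_m)]\le 1/e+Cm^{-1/3}.$$

*Proof.* We may assume that $m$ is large. Put $\gamma=m^{-1/3}$ and choose $\rho\ge0$ with

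$$\Pr[|\xi_1-\xi_2|>\rho]\le\gamma\le\Pr[|\xi_1-\xi_2|\ge\rho].$$

By Fubini's theorem, some $\mu\in\mathbb R$ satisfies $\Pr[|\xi_1-\mu|>\rho]\le\gamma$. After negating all terms if necessary, $\mu\le0$. Call a term *typical* if it is within $\rho$ of $\mu$. At a cost of $\gamma$ in probability, we may restrict attention to typical $\xi_m$.

*Case 1: $|\mu|\le9\rho$.* If $\rho=0$, a typical term is zero and causes no change. Otherwise a change requires $|T|\le10\rho$. Pair the terms of $T$ as in Lemma 2. The number of pairs whose difference is at least $\rho$ in absolute value is binomial, with $\lfloor(m-1)/2\rfloor$ trials and success probability at least $\gamma$. Cover $[-10\rho,10\rho]$ by 21 intervals shorter than $\rho$. By (2) and (3),

$$\Pr[|T|\le10\rho]\le C(\gamma m)^{-1/2}=Cm^{-1/3}.$$

*Case 2: $\mu<-9\rho$.* Typical terms are now negative, and a change requires $T\in I=[0,|\mu|+\rho]$. Call a term *high* if it exceeds $3\rho$.

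By Markov's inequality, at least half of the terms of $T$ are typical, except with probability $2\gamma$. If that happens and no term is high, then $T\le\frac{m-1}2(\mu+4\rho)<0$. So it suffices to bound the probability that $T\in I$, at least half of its terms are typical, and at least one is high.

Condition on the positions and values of the terms that are neither typical nor high. Let $M$ terms remain; we may assume $M\ge(m-1)/2$. The number $N$ of high terms is binomial with $M$ trials, and we need only consider $1\le N\le M-1$.

Independently of $N$, draw independent high values $u_1,\dots,u_M$ and typical values $v_1,\dots,v_M$ from the respective conditional laws. (If high values have probability zero, there is nothing to prove.) Then $(N,T)$ has the law of $(N,T_N)$, where

$$T_j=\text{const}+u_1+\dots+u_j+v_{j+1}+\dots+v_M.$$

We have $T_j-T_{j-1}>|\mu|+2\rho$, so at most one $T_j$ belongs to $I$. Consequently

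$$\Pr[T\in I,\ 1\le N\le M-1]\le\max_{1\le j\le M-1}\Pr[N=j].$$

Put $t_j=j^j/j!$. Maximising over the success probability gives $\Pr[N=j]\le t_jt_{M-j}/t_M$. The ratio $t_{j+1}/t_j=(1+1/j)^j$ is increasing, so this bound is log-convex in $j$. Its maximum is therefore at $j=1$ and $j=M-1$, where it equals $(1-1/M)^{M-1}=1/e+O(1/m)$. □

### 2.2 Duplication Theorem

**Theorem 1.** *For every kernel, all $P,Q$, all $a,b\ge2$ and every $\varepsilon\in(0,1]$,*

$$\Pr[|A_{\rm dup}-A|>\varepsilon]\le C\varepsilon^{-3/2}m^{-1/2},\qquad \mathbb E|A_{\rm dup}-A|\le Cm^{-1/3}. \tag{4}$$

*Remark 1.* A covariance calculation in the manner of [3,4], applied directly to $g$, gives only $\varepsilon^{-2}m^{-1/2}$. We apply it to a smoothed version of $g$, and pay for the smoothing in the first moment.

*Proof.* Fix $\delta=1/r$ for a positive integer $r$. Obtain $S^\delta$ by resampling each training example from its class with probability $\delta$, independently. Put

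$$G(z,S)=\mathbb E[g(z,S^\delta)\mid z,S],\qquad \bar A=\mathbb E[G(z,S)\mid S].$$

Lemma 1, applied for each fixed $z$, gives

$$\mathbb E|A-\bar A|\le\mathbb E|g-G|\le\mathbb E|g(z,S)-g(z,S^\delta)|\le\sqrt\delta. \tag{5}$$

*Step 1: $G$ depends little on any one example.* Write $\|\cdot\|$ for the $L^2$ norm. Let $E_s$ be the operator that integrates out the example in position $s$ of the training set. These operators are commuting orthogonal projections.

For a set $U$ of positions, put $g_U=\prod_{s\in U}(1-E_s)\prod_{s\notin U}E_s\,g$. The $g_U$ are orthogonal, $g=\sum_Ug_U$, and $G=\sum_U(1-\delta)^{|U|}g_U$. For integers $t\ge0$ we have $\delta t(1-\delta)^{2t}\le1-(1-\delta)^t$. Hence

$$\begin{aligned}
\sum_s\|G-E_sG\|^2&=\sum_U|U|(1-\delta)^{2|U|}\|g_U\|^2\\
&\le\frac1\delta\sum_U\big(1-(1-\delta)^{|U|}\big)\|g_U\|^2\\
&=\frac1{2\delta}\,\mathbb E\big(g(z,S)-g(z,S^\delta)\big)^2\le\frac1{2\sqrt\delta}.
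\end{aligned}$$

Positions in the same class contribute equally, so each contributes at most $1/(2m\sqrt\delta)$. Let $E_{ij}$ integrate out both $p_i$ and $q_j$. For commuting orthogonal projections, $1-E_sE_{s'}\preceq(1-E_s)+(1-E_{s'})$. Therefore

$$\|G-E_{ij}G\|^2\le\iota:=\frac1{m\sqrt\delta}. \tag{6}$$

*Step 2: cross-validation of $G$.* Define

$$G_{ij}(S)=(E_{ij}G)\big((p_i,q_j),S\big),\qquad B=\frac1{ab}\sum_{i,j}G_{ij}.$$

In $G_{ij}$, the examples $p_i,q_j$ occur only as the test pair. Thus $E_{ij}G_{ij}=E_{ij}\bar A$. Put $D_{ij}=(1-E_{ij})G_{ij}$.

Suppose $i\ne i'$ and $j\ne j'$. The pair $(p_i,q_j)$ has the law of $z$ and is independent of the other examples, so (6) gives

$$\|(1-E_{i'j'})G_{ij}\|=\|E_{ij}(1-E_{i'j'})G\|\le\sqrt\iota.$$

Since the projections commute, Cauchy–Schwarz yields

$$\mathbb E\,D_{ij}D_{i'j'}=\mathbb E\big[(1-E_{i'j'})G_{ij}\cdot(1-E_{ij})G_{i'j'}\big]\le\iota.$$

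The remaining choices of indices form a fraction at most $2/m$, and each contributes at most $1/4$. So the average of the $D_{ij}$ has squared norm at most $\iota+1/(2m)\le2\iota$. Jensen's inequality and (6) also give $\|\bar A-E_{ij}\bar A\|\le\sqrt\iota$. Altogether,

$$\|B-\bar A\|\le3\sqrt\iota. \tag{7}$$

*Step 3: comparison with duplication.* Obtain $\tilde S^{ij}$ from $S$ by replacing $p_i$ and $q_j$ with fresh independent examples. Put $\tilde d_{ij}=g((p_i,q_j),\tilde S^{ij})$. Condition on $(p_i,q_j)$ and apply Lemma 2 once to each class, taking the contribution of the other class as $\Theta$. This gives

$$\mathbb E|d_{ij}-\tilde d_{ij}|\le Cm^{-1/2}. \tag{8}$$

Now $d_{ij}$ is a function of $S$, and $G_{ij}=\mathbb E[G((p_i,q_j),\tilde S^{ij})\mid S]$. Moreover, $((p_i,q_j),\tilde S^{ij})$ has the law of $(z,S)$. Jensen's inequality, (5) and (8) imply

$$\mathbb E|A_{\rm dup}-B|\le\max_{i,j}\mathbb E|d_{ij}-G_{ij}|\le Cm^{-1/2}+\sqrt\delta. \tag{9}$$

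*Step 4: choice of $\delta$.* Apply Markov's inequality to (5) and (9), and Chebyshev's inequality to (7):

$$\Pr[|A_{\rm dup}-A|>\varepsilon]\le\frac{4\sqrt\delta+Cm^{-1/2}}{\varepsilon}+\frac{36}{\varepsilon^2m\sqrt\delta}.$$

If $\varepsilon m\ge1$, the choice $\delta=1/\lceil\varepsilon m\rceil$ proves the first bound in (4). If $\varepsilon m<1$, that bound is trivial. Integrating $\min(1,C\varepsilon^{-3/2}m^{-1/2})$ over $\varepsilon$ gives the second bound. □

By (1), we obtain a counterpart of Corollary 1 of [1] that makes no assumption on the data.

**Corollary 1.** *For every kernel, all $P,Q$ and every $\varepsilon\in(0,1]$, the output of Algorithm 1 has AROC at least $\max(A,1-A)-\varepsilon$, with confidence at least $1-C\varepsilon^{-3/2}m^{-1/2}$. Its expected loss is at most $Cm^{-1/3}$.*

### 2.3 Deletion Theorem

**Theorem 2.** *If $a=b=m$, then for every kernel and all $P,Q$,*

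$$\mathbb E|A_{\rm del}-A|\le1/e+Cm^{-1/3}.$$

*Proof.* Fix $i,j$, condition on $(p_i,q_j)$, and put $u(x)=k(x,p_i)-k(x,q_j)$. Match the remaining $m-1$ positives with the remaining negatives in order. Let the two fresh examples of $\tilde S^{ij}$ form an $m$-th pair.

The pairs $(p,q)$ give i.i.d. variables $\xi=u(p)-u(q)$. In the notation of Lemma 3, the $(i,j)$ term of $A_{\rm del}$ is $H(T)$, and $\tilde d_{ij}=H(T+\xi_m)$. Lemma 3 and (8) therefore give $\mathbb E|A_{\rm del}-A_{\rm dup}|\le1/e+Cm^{-1/3}$. Now apply Theorem 1. □

## 3 Examples of False Reversal

Both examples use the linear kernel and $a=b=m$, and both place every negative example at the origin. The centroid is then $x\mapsto w\cdot x$, where $w$ is the mean of the positives. The vectors $\mathbf e_0,\dots,\mathbf e_L$ are orthonormal.

### 3.1 Data That Mislead Ordinary Cross-Validation

A *scheme of size $h$* is a fixed list of folds, each holding out $h$ positives and $h$ negatives, such that every example is held out equally often. Its estimate compares the scores of held-out positives and negatives, either fold by fold or after pooling. Let $w^F$ be the mean of the positives outside fold $F$. In our examples, both versions equal

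$$\hat A=\frac1m\sum_{i=1}^m\ \operatorname*{avg}_{F\ni i}H(w^F\cdot p_i). \tag{10}$$

With the scale and bias of [1], the score is $2w\cdot x/\|w\|^2-1$. In the construction below $w^F$ is never zero, and every negative then scores $-1$, so (10) is unchanged. In particular, the pooled leave-one-out estimate of [1, Algorithm 1] equals $A_{\rm del}$, which is the case $h=1$.

**Theorem 3.** *Let $\lambda\in[1,2]$, let $m$ be sufficiently large, and put $L=\lfloor m^{2/3}\rfloor$. There are linearly separable class distributions in $\mathbb R^{L+1}$ such that every scheme of size $1\le h\le m/2$ satisfies*

$$\mathbb E\big|A-(1+\lambda)e^{-\lambda}\big|\le Cm^{-1/3},\qquad \mathbb E\big|\hat A-e^{-\lambda(1-h/m)}\big|\le Cm^{-1/3}.$$

*Proof.* Put $\tau=1/(2\sqrt m)$. For $\ell=1,\dots,L$, define an *ordinary* point and a *rare* point by

$$u_\ell=\mathbf e_0+\tau\mathbf e_\ell,\qquad v_\ell=\mathbf e_0-\frac{m-1/2}{\tau}\,\mathbf e_\ell.$$

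Give each $v_\ell$ probability $\lambda/m$, and divide the remaining probability equally among the $u_\ell$. The coordinate along $\mathbf e_0$ separates the classes.

Consider $m'\le m$ training positives, including $n_\ell$ copies of $u_\ell$ and $N_\ell$ copies of $v_\ell$. Their mean satisfies

$$m'\,w\cdot u_\ell=m'-(m-\tfrac12)N_\ell+\tau^2n_\ell,\qquad 0\le\tau^2n_\ell\le\tfrac14.$$

This expression is never zero, and its sign is determined as follows.

- If $m'=m$, it is positive exactly when $N_\ell\le1$.
- If $1\le m'\le m-1$, it is positive exactly when $N_\ell=0$.

The rare points have total probability $\lambda L/m$. Up to this error, $A$ is the fraction of indices $\ell$ with $N_\ell\le1$. That fraction has mean $(1+\lambda)e^{-\lambda}+O(1/m)$. Decreasing functions of distinct multinomial counts have nonpositive covariance [15], so its variance is at most $1/L$. This proves the first estimate.

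For a fold $F$, let $Y_F$ be the fraction of indices $\ell$ for which $v_\ell$ does not occur outside $F$. In the same way,

$$\mathbb EY_F=(1-\lambda/m)^{m-h}=e^{-\lambda(1-h/m)}+O(1/m),\qquad \operatorname{Var}Y_F\le1/L.$$

Condition on the positions and values of the rare training points. The indices $\ell$ of the ordinary points are then independent and uniform. The term of (10) belonging to an ordinary point $p_i$ depends only on its own index, and its conditional mean is $\operatorname{avg}_{F\ni i}Y_F$. These terms are independent and lie in $[0,1]$. Therefore

$$\mathbb E\big|\hat A-\operatorname{avg}_FY_F\big|\le m^{-1/2}+\lambda L/m.$$

Both $L/m$ and $L^{-1/2}$ are $O(m^{-1/3})$, which proves the second estimate. □

**Corollary 2.** *Let $a=b=m$.*

1. *The supremum of $\mathbb E|A_{\rm del}-A|$ over kernels and distributions is $1/e+O(m^{-1/3})$.*
2. *There are linearly separable distributions, depending on $m$, on which $A\to2/e$ in probability, while the AROC after the leave-one-out reverser of [1] tends in probability to $1-2/e$.*
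3. *For each large $m$, there is one linearly separable distribution on which every scheme of size at most $m/2$ reverses a centroid with $A>0.55$, each with probability $1-O(m^{-1/3})$.*

*Proof.* For the first two claims, take $\lambda=h=1$. Then $A$ is close to $2/e$ and $\hat A$ is close to $1/e<1/2$. Theorem 2 supplies the upper bound in the first claim.

For the third claim, take $\lambda=3/2$. Then $(1+\lambda)e^{-\lambda}>0.557$ and $e^{-\lambda/2}<0.473$. Apply Markov's inequality. □

### 3.2 Data on Which the Remedy Attains Its Bound

**Theorem 4.** *For all sufficiently large $m$ and every $0<\varepsilon\le1/36$, there are class distributions for the linear kernel on which Algorithm 1, with $a=b=m$, satisfies*

$$\Pr[\mathrm{loss}>\varepsilon]\ge c_0\min\big(1,\varepsilon^{-3/2}m^{-1/2}\big).$$

*Consequently its worst-case expected loss is $\Theta(m^{-1/3})$.*

*Proof.* Put

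$$L=\Big\lfloor\min\Big(\frac1{9\varepsilon},\frac{m^{1/3}}4\Big)\Big\rfloor\ge4,\qquad \eta=\frac1{8L}>\varepsilon.$$

A positive example equals $\mathbf e_0$ with probability $\eta$. Otherwise it is uniform on $\{\pm\mathbf e_1,\dots,\pm\mathbf e_L\}$. If $\mathbf e_0$ occurs in training, the identity $H(t)+H(-t)=1$ gives $A=(1+\eta)/2$. Reversal then loses $\eta$.

Call $\{\pm\mathbf e_\ell\}$ *cell* $\ell$, for $\ell\ge1$. Let $n_\ell$ be the number of training positives in it, and let $D_\ell$ be the sum of their signs. Let $t_\ell$ count the indices $i$ for which $p_i$ lies in cell $\ell$ and $p_{i+1}$ does not. Let $n_0$ count the copies of $\mathbf e_0$.

A point $p_i=\sigma\mathbf e_\ell$ contributes $H(\sigma D_\ell-1+p_i\cdot p_{i+1})$ to $mA_{\rm dup}$. This is zero when $\sigma D_\ell<0$. Hence a cell with $D_\ell\ne0$ contributes at most $(n_\ell+|D_\ell|)/2$. A *tied* cell, meaning one with $D_\ell=0$, contributes at most $(n_\ell-t_\ell)/2$. So if cell $\ell_*$ is tied,

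$$2m\big(A_{\rm dup}-\tfrac12\big)\le n_0+\sum_{\ell=1}^L|D_\ell|-t_{\ell_*}. \tag{11}$$

Consider the following conditions, none of which involves the signs:

- $1\le n_0\le m/(4L)$;
- $m/(2L)\le t_\ell\le n_\ell\le2m/L$ for every $\ell\ge1$;
- at least $L/4$ of $n_1,\dots,n_L$ are even.

Put $\nu=(1-\eta)/L$. Then $\mathbb Et_\ell=m\nu(1-\nu)\ge0.7m/L$. The variances of $n_0$, $n_\ell$ and $t_\ell$ are at most their means. For $t_\ell$, this holds because adjacent indicators exclude each other and nonadjacent ones are independent. By Chebyshev's inequality and a union bound, the first two conditions fail with probability $O(L^2/m)=O(m^{-1/3})$.

Each $n_\ell$ is even with probability $(1+(1-2\nu)^m)/2\ge1/2$. By Markov's inequality, the third condition holds with probability at least $1/3$. For large $m$, all three therefore hold with probability at least $1/4$.

Fix an assignment to cells that satisfies them. The $D_\ell$ are now independent sums of fair signs. An even cell is tied with probability at least $(2n_\ell)^{-1/2}\ge\frac12\sqrt{L/m}$. Put $\beta=L^{3/2}m^{-1/2}\le1/8$. Then

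$$\Pr[\text{some cell is tied}]\ge1-e^{-\beta/8}\ge\beta/16.$$

Also $\mathbb E\sum_\ell|D_\ell|\le\sum_\ell\sqrt{n_\ell}\le\sqrt{Lm}$, so

$$\Pr\Big[\sum_\ell|D_\ell|<\frac m{4L}\Big]\ge1-4\beta\ge\frac12.$$

Both events are decreasing in the independent variables $|D_\ell|$. By Harris's inequality [16], the probability of their intersection is at least the product of their probabilities. On the intersection, the right side of (11) is negative.

Thus the classifier is wrongly reversed with probability at least $\beta/128$, which has the required order. The last claim follows by taking $\varepsilon=m^{-1/3}$ and using Corollary 1. □

### 3.3 Kernel Rules in the i.i.d. Setting

Let $(x_i,y_i)$, $i\le n$, be i.i.d. with labels $\pm1$. Consider the rule $\operatorname{sgn}\sum_iy_ik(x_i,x)$, as in [4], and let $R$ be its probability of correct classification given the sample. Let $R_{\rm del}$ be the leave-one-out estimate of $R$. Define $R_{\rm dup}$ in the same way, but overwrite the held-out example with its cyclic successor. Ties receive half credit throughout.

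**Corollary 3.**

1. *For every kernel and distribution, $|R_{\rm dup}-R|$ satisfies the bounds (4) with $m=n$.*
2. *The supremum of $\mathbb E|R_{\rm del}-R|$ over real kernels and distributions is $1/e+O(n^{-1/3})$.*
3. *For $\{0,1\}$-valued kernels, $|R_{\rm del}-R|$ also satisfies (4). Histogram rules attain both bounds up to constants, for large $n$ and $\varepsilon\le1/72$, with the tail bound capped at one.*

*Proof.* Regard the labelled examples as the positive class, with kernel $yy'k(x,x')$. Let the negative class be a single new point at which the kernel vanishes. Then $A,A_{\rm del},A_{\rm dup}$ become $R,R_{\rm del},R_{\rm dup}$. This proves the first claim and the upper bound in the second. For the lower bound, take $x=yp$, where $p$ is a positive example from Theorem 3 with $\lambda=1$ and $y$ is an independent fair label.

For the third claim, the terms $\xi_i$ of Lemma 3 take values in $\{0,\pm1\}$. Let $\theta=\Pr[\xi_1\ne0]$, which we may assume positive. Given that $N$ terms of $T$ are nonzero, the binomial formula shows that $\Pr[|T|\le1]$ is largest for fair signs. It is therefore at most $2(N+1)^{-1/2}$. By (3), deletion changes $H$ with probability at most $2\theta(n\theta)^{-1/2}\le2n^{-1/2}$. Together with (8), this gives $\mathbb E|R_{\rm del}-R_{\rm dup}|\le Cn^{-1/2}$. The first claim and Markov's inequality now give (4).

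Finally, in Theorem 4 read $\pm\mathbf e_\ell$ as histogram cell $\ell$ with label $\pm1$, and $\mathbf e_0$ as a further cell with label $+1$. Deletion removes the term $p_i\cdot p_{i+1}$, and (11) remains valid. The event constructed there has $R-R_{\rm del}>\eta/2$. Apply the construction with $2\varepsilon$ in place of $\varepsilon$. □

## 4 Discussion

**Learning curves.** The mean of $A_{\rm del}$ is the expected AROC with $m-1$ examples per class. By Lemma 3 and Theorem 3, the largest possible jump of the centroid's learning curve from $m-1$ to $m$ is therefore $1/e+O(m^{-1/3})$. In the example, $m-1$ ordinary points just outweigh one rare point, whereas $m-2$ do not. A duplicate restores the missing contribution.

**The large sample limit.** The dimension in Theorem 3 is about $m^{2/3}$, well below the sample size. Cross-validation accurately measures the classifiers trained on its folds, and these do anti-learn. The classifier to which the reversal is applied does not.

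**Sample size.** Corollary 1 shows that order $\varepsilon^{-3}\alpha^{-2}$ examples per class suffice for loss at most $\varepsilon$ with confidence $1-\alpha$. For small $\varepsilon$ and $\alpha$, Theorem 4 shows that Algorithm 1 needs this many in the worst case. The mean square bound alone would ask for order $\varepsilon^{-4}\alpha^{-2}$.

**Limitations.** The upper bounds use the fact that the score is a sum of independent contributions. They do not cover support vector machines or data-dependent feature selection. Corollary 2 concerns class sizes fixed in advance; its i.i.d. counterpart, Corollary 3, concerns the unnormalised kernel rule. We have not shown that $m^{-1/3}$ is optimal among all possible reversers.

## 5 Conclusions

The guarantee for the cross-validation reverser of [1] cannot be extended to arbitrary class distributions and prescribed class sizes, even for the centroid on separable data. With $m$ examples per class, the worst-case error of the leave-pair-out estimate tends to exactly $1/e$. Overwriting the held-out examples with duplicates gives a centroid reverser that works for every kernel and every distribution, with worst-case expected loss of exact order $m^{-1/3}$.
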